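# Approximation Thresholds for Vector-Valued and Matrix-Valued Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum cut problems in which the edge weights are nonnegative vectors or positive semidefinite matrices, of dimension given in the input, and the objective is a norm of the total weight of the cut. Three results are obtained. (1) For the Euclidean norm, the approximation threshold is $1/\sqrt2$: every smaller ratio is attained in randomized polynomial time, and every larger ratio is NP-hard. (2) For the $\ell_p$-norm and the Schatten $p$-norm with fixed rational $p$, the threshold is $2^{1/p-1}$ when $\pi/2\le p<\infty$. When $1\le p<\pi/2$ we attain a different explicit ratio, which is optimal under the Unique Games Conjecture. (3) For the largest eigenvalue, it is NP-hard to improve by any constant on the ratio $1/2$ of a random cut, even on disjoint unions of cliques of bounded size.

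**Keywords:** maximum cut; vector weights; Schatten norm; approximation algorithm; hardness of approximation.

**Mathematics Subject Classification:** 90C27, 90C59, 90C22, 68Q17, 15A60.

## 1 Introduction

The subject of this paper is the maximum cut problem with multi-dimensional weights. In the basic model, each edge $e$ of a graph on $n$ vertices carries a vector $\boldsymbol w_e\in\Re^m_+$, and we seek a cut $C$ maximizing $\|\sum_{e\in C}\boldsymbol w_e\|_p$. We refer to it as Problem $(V_p)$. For instance, if $\boldsymbol w_e$ is the incidence vector of $e$, then the problem asks for a bipartite subgraph whose degree sequence has the largest norm. In the matrix version, Problem $(M_p)$, the weights are positive semidefinite $m\times m$ matrices and the norm is the Schatten $p$-norm. Thus Problem $(M_\infty)$ maximizes the largest eigenvalue of the weight of the cut.

He, Li, and Zhang [12, Section 4.2] introduced Problems $(V_2)$ and $(M_\infty)$ as applications of polynomial optimization in mixed binary and spherical variables. They obtained the approximation ratios $\Omega(n^{-1/2})$ and $\Omega((mn)^{-1/2})$, respectively. There is a stronger benchmark. A uniformly random cut contains each edge with probability $1/2$, so by Jensen's inequality it has ratio $1/2$ for all these problems. For scalar weights, Goemans and Williamson [9] improved this ratio to $0.878$. How much of that improvement survives when the weights are vectors or matrices?

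The answers are collected in the following table. The constant $\alpha_p$ is defined in (1) below, and $\alpha_1$ is the Goemans–Williamson constant.

| Problem | Ratio in [12] | Threshold | Source of hardness |
|---|---|---|---|
| $(V_2)$ | $\Omega(n^{-1/2})$ | $1/\sqrt2$ | Label Cover |
| $(M_\infty)$ | $\Omega((mn)^{-1/2})$ | $1/2$ | Label Cover |
| $(V_p)$, $(M_p)$, $\pi/2\le p<\infty$ | | $2^{1/p-1}$ | Label Cover |
| $(V_p)$, $(M_p)$, $1\le p<\pi/2$ | | $\alpha_p<2^{1/p-1}$ | Unique Games |

The first three rows are unconditional. The hardness in the last row assumes Khot's Unique Games Conjecture [13], a proof of which was released in the recent preprint [17]. Its case $p=1$ is the theorem of Khot, Kindler, Mossel, and O'Donnell [14]. We are not aware of an earlier dimension-free ratio above $1/2$ for any $1<p<\infty$, or of hardness results for these models beyond those inherited from scalar weights.

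Several other multi-dimensional models have been studied. Berstein, Lee, Onn, and Weismantel [3] maximize norms of nonnegative linear criteria over combinatorial sets, with ratios that depend on the number of criteria. Simultaneous max-cut [4] asks for a cut that is good in every coordinate. The constants $1/2$ and $1/\sqrt2$ also occur in the non-commutative Grothendieck problem [5], but there the variables are matrices, whereas ours are binary.

Our methods build on several known ideas. The relaxation uses the substitution of $1/p$-th powers, which is known from the computation of norms of nonnegative matrices [19, 16], together with Epstein's concavity theorem [8]. The rounding dilutes hyperplane rounding with independent randomness, in the spirit of Zwick [20]. The reductions for vector weights adapt the long code tests of Håstad [11] and of [14]. The new step there is to keep one random string of the test as the *coordinate* of the weight vector, instead of averaging over it. The reduction for Problem $(M_\infty)$ is different, and its gap is amplified by the nonnegative tensorization argument of Dinur and Steurer [7].

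Section 2 fixes the notations and the models. Section 3 states the results and explains the ideas behind them, and Section 4 gives three applications. The proofs are in Appendix A.

## 2 Notations and Model Descriptions

We write $[n]=\{1,\dots,n\}$ and $\mathbb B^n=\{1,-1\}^n$. A norm without a subscript is Euclidean. Powers and products of vectors are taken componentwise.

### 2.1 Objective Functions

Let $G=([n],E)$ be a simple graph. A vector $\boldsymbol x\in\mathbb B^n$ defines a cut, whose weight is

$$
\boldsymbol w(\boldsymbol x)=\sum_{e=\{i,j\}\in E}\frac{1-x_ix_j}{2}\,\boldsymbol w_e
\qquad\text{or}\qquad
\boldsymbol W(\boldsymbol x)=\sum_{e=\{i,j\}\in E}\frac{1-x_ix_j}{2}\,\boldsymbol W_e .
$$

Here the weights $\boldsymbol w_e\in\Re^m_+$ or $\boldsymbol W_e\succeq 0$ are rational and not all zero. For $\boldsymbol A\succeq0$ we put $\|\boldsymbol A\|_p=(\operatorname{tr}\boldsymbol A^p)^{1/p}$ and $\|\boldsymbol A\|_\infty=\lambda_{\max}(\boldsymbol A)$.

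### 2.2 Model Descriptions

The two models are

$$
(V_p)\quad\max_{\boldsymbol x\in\mathbb B^n}\|\boldsymbol w(\boldsymbol x)\|_p,
\qquad\qquad
(M_p)\quad\max_{\boldsymbol x\in\mathbb B^n}\|\boldsymbol W(\boldsymbol x)\|_p .
$$

The exponent is a fixed rational number $p\ge1$, or $\infty$, while $m$ is part of the input. The optimal value is denoted by $v_{\max}$. Problem $(V_p)$ is the case of Problem $(M_p)$ with diagonal weights. Problem $(V_\infty)$ splits into $m$ scalar problems and needs no further discussion.

### 2.3 Approximation Ratios

**Definition 1** *A randomized algorithm has approximation ratio $\tau$ if the expected value of its output is at least $\tau v_{\max}$ on every instance.*

**Definition 2** *A problem has approximation threshold $\tau$ if, for every $\epsilon>0$, it has a polynomial-time randomized algorithm with ratio $\tau-\epsilon$ and is NP-hard to approximate with ratio $\tau+\epsilon$.*

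Our reductions are deterministic. They exclude deterministic algorithms unless P = NP, and randomized ones unless RP = NP.

### 2.4 Projection Games

A *projection game* $\Gamma$ is a bipartite graph with sides $U$ and $V$, with a map $\sigma_{uv}:[L]\to[K]$ on each edge $uv$. A labeling $\ell$ gives labels in $[K]$ to $U$ and labels in $[L]$ to $V$. It satisfies $uv$ if $\sigma_{uv}(\ell(v))=\ell(u)$. The largest fraction of edges that a labeling satisfies is $\operatorname{val}(\Gamma)$. In expectations, $u$ is drawn with probability proportional to its degree, and $uv,uv'$ are independent uniform edges at $u$.

**Label Cover Theorem** ([1, 2, 18]) *For every $\delta>0$ there are $K,L$ such that it is NP-hard to distinguish $\operatorname{val}(\Gamma)=1$ from $\operatorname{val}(\Gamma)\le\delta$ for biregular projection games.*

**Unique Games Conjecture** ([13]; see [17, Theorem 1.1]) *For every $\delta\in(0,1/2)$ there is $K=L$ such that it is NP-hard to distinguish $\operatorname{val}(\Gamma)\ge1-\delta$ from $\operatorname{val}(\Gamma)\le\delta$ for games in which every $\sigma_{uv}$ is a bijection.*

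## 3 Bounds on the Approximation Ratios

For real $p\ge1$, define

$$
\psi_p(\theta):=\frac{2\theta}{\pi(\sin\theta)^{2/p}},\qquad
\alpha_p:=\min_{\pi/4\le\theta\le\pi/2}\psi_p(\theta),\qquad
\lambda_p:=\min\Big\{1,\frac{\pi}{2p}\Big\}. \tag{1}
$$

### 3.1 An Algorithm for Vector and Matrix Weights

**Theorem 3.1** *For $1\le p<\infty$ and $\epsilon>0$, Problems $(V_p)$ and $(M_p)$ have a polynomial-time randomized algorithm with approximation ratio $\alpha_p-\epsilon$.*

For a symmetric matrix $\boldsymbol X$ and an edge $e=\{i,j\}$, put $q_e(\boldsymbol X)=(1-X_{ij})/2$. Replacing $\boldsymbol x\boldsymbol x^{\mathrm T}$ by $\boldsymbol X$ in the usual way leaves a convex function to be maximized. On cuts, however, $q_e=q_e^{1/p}$, so the following problem is also a relaxation:

$$
(R_p)\qquad\max\Big\{\Big\|\sum_{e\in E}q_e(\boldsymbol X)^{1/p}\,\boldsymbol W_e\Big\|_p^p\ :\ \boldsymbol X\succeq0,\ X_{ii}=1\text{ for all }i\Big\}.
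$$

Its objective is concave. For Problem $(V_2)$, for example, it equals $\sum_{e,f}\boldsymbol w_e^{\mathrm T}\boldsymbol w_f\sqrt{q_eq_f}$.

The algorithm solves Problem $(R_p)$. With probability $\lambda_p$ it returns $\operatorname{sign}(\boldsymbol\xi)$, where $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\boldsymbol X)$. Otherwise it returns a uniformly random cut. If $q_e=\sin^2\theta$, then the probability that $e$ is cut is the left side of (2).

**Lemma 3.2** *For all real $p\ge1$ and $\theta\in[0,\pi/2]$,*

$$
\lambda_p\frac{2\theta}{\pi}+\frac{1-\lambda_p}{2}\ \ge\ \alpha_p(\sin\theta)^{2/p}. \tag{2}
$$

*Moreover, $\alpha_p=2^{1/p-1}$ if $p\ge\pi/2$, and $\alpha_p<2^{1/p-1}$ if $p<\pi/2$.*

The transition at $\pi/2$ has a simple cause. At $q=1/2$, the curve $2^{1/p-1}q^{1/p}$ has value $1/2$ and slope $1/p$. The cut probability of hyperplane rounding has the same value there, and slope $2/\pi$. Mixing in a random cut lowers the latter slope, so the two curves can be made tangent exactly when $p\ge\pi/2$.

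The analysis applies to other norms as well. Call $F:\Re_+^E\to\Re_+$ a *$p$-concave objective* if it is convex, nondecreasing and positively homogeneous, $F(1,\dots,1)=1$, and $\boldsymbol q\mapsto F(\boldsymbol q^{1/p})^p$ is concave.

**Proposition 3.3** *Let $1\le p<\infty$ and $\epsilon>0$. A $p$-concave objective that can be evaluated to any precision in polynomial time can be maximized over the incidence vectors of cuts with ratio $\alpha_p-\epsilon$ in randomized polynomial time.*

### 3.2 Hardness for Vector Weights

**Theorem 3.4** *For $1\le p<\infty$ and $\epsilon>0$, Problem $(V_p)$ is NP-hard to approximate with any ratio $2^{1/p-1}+\epsilon\le 1$. This holds on graphs whose connected components have size bounded in terms of $p$ and $\epsilon$.*

**Theorem 3.5** *Assume the Unique Games Conjecture. For $1\le p<\pi/2$ and $\epsilon>0$, Problem $(V_p)$ is NP-hard to approximate with ratio $\alpha_p+\epsilon$.*

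The two reductions produce the same kind of gap. In a yes-instance, some cut has weight close to $1$ in about a $\sin^2\theta$ fraction of the coordinates. In a no-instance, every cut has weight at most about $2\theta/\pi$ in almost all coordinates. The ratio of the norms is then about $\psi_p(\theta)$. Label Cover suffices for $\theta=\pi/4$, which is the minimizer in (1) when $p\ge\pi/2$.

**Corollary 3.6** *For $\pi/2\le p<\infty$, Problems $(V_p)$ and $(M_p)$ have approximation threshold $2^{1/p-1}$. In particular, the threshold of Problem $(V_2)$ is $1/\sqrt2$. Under the Unique Games Conjecture, both problems have threshold $\alpha_p$ for $1\le p<\pi/2$.*

### 3.3 Hardness for the Largest Eigenvalue

Hardness for Problem $(M_\infty)$ does not follow by letting $p\to\infty$ in Theorem 3.4, since diagonal instances can be approximated with ratio $0.878$. Non-commuting weights are needed.

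**Theorem 3.7** *For every $\epsilon\in(0,1/2)$, given an instance of Problem $(M_\infty)$ with $\sum_e\boldsymbol W_e\preceq\boldsymbol I$, it is NP-hard to distinguish $v_{\max}=1$ from $v_{\max}\le1/2+\epsilon$. This holds on disjoint unions of cliques whose size depends only on $\epsilon$. Hence Problem $(M_\infty)$ has approximation threshold $1/2$.*

*Moreover, on general graphs no polynomial-time algorithm has ratio $1/2+2^{-(\log mn)^{1-\epsilon}}$, unless NP has randomized quasi-polynomial-time algorithms.*

The proof constructs vectors, divided into groups, whose outer products sum to at most $\boldsymbol I$. One vector is to be selected from each group. We show that it is hard to decide whether the selected outer products can sum to a matrix with largest eigenvalue $1$, or always sum to a matrix of small norm. Each group is then encoded by a clique, in which a cut can gain over a random cut only by making such a selection.

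## 4 Examples of Application

### 4.1 Cuts with Uncertain Weights

Suppose that the scalar edge weights are jointly Gaussian, with mean $\boldsymbol\mu\ge\boldsymbol 0$ and an entrywise nonnegative covariance matrix $\boldsymbol\Sigma$. An upper quantile of the weight of a cut with incidence vector $\boldsymbol d$ has the form

$$
F(\boldsymbol d)=\boldsymbol\mu^{\mathrm T}\boldsymbol d+c\sqrt{\boldsymbol d^{\mathrm T}\boldsymbol\Sigma\boldsymbol d},\qquad c>0 .
$$

We have $F(\boldsymbol q^{1/2})^2=(\sqrt a+c\sqrt b)^2$, where $a=\sum_{e,f}\mu_e\mu_f\sqrt{q_eq_f}$ and $b=\sum_{e,f}\Sigma_{ef}\sqrt{q_eq_f}$. Both $a$ and $b$ are concave in $\boldsymbol q$, and $(\sqrt a+c\sqrt b)^2$ is concave and nondecreasing in $(a,b)$. After normalization, $F$ is therefore a $2$-concave objective. The case $\boldsymbol\mu=\boldsymbol 0$, $\Sigma_{ef}=\boldsymbol w_e^{\mathrm T}\boldsymbol w_f$ is Problem $(V_2)$. By Proposition 3.3 and Theorem 3.4, this problem has threshold $1/\sqrt2$ for rational data.

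### 4.2 Graphs of Bounded Treewidth

On graphs of bounded treewidth, any linear function can be maximized over the cut polytope in polynomial time. By the ellipsoid method [10], we can then nearly maximize the concave objective of Problem $(R_p)$ over $\boldsymbol q$ in this polytope, and write the solution as a convex combination of cuts. Sample from this combination with probability $1/p$, and take a uniform cut otherwise. Edge $e$ is cut with probability

$$
\frac1p\,q_e+\Big(1-\frac1p\Big)\frac12\ \ge\ 2^{1/p-1}q_e^{1/p}.
$$

As in Appendix A.2, this gives the ratio $2^{1/p-1}-\epsilon$ for every finite $p\ge1$. By Theorem 3.4, no constant above $2^{1/p-1}$ is attainable for all treewidth bounds unless RP = NP. For $p\ge\pi/2$, it follows that an exact solver for the scalar problem does not by itself improve the ratio.

### 4.3 The Best Half of the Criteria

Let the objective be the average of the $m/2$ largest coordinates of $\boldsymbol w(\boldsymbol x)$. In the reduction of Appendix A.3, its optimum is at least $1-\eta$ on yes-instances. By (6), it is at most $1/2+\sqrt{\delta/(2\eta)}$ on no-instances. The threshold is therefore $1/2$, although this norm is within a factor $2$ of a multiple of the $\ell_1$-norm.

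## A Proofs of the Theorems

### A.1 Proof of Lemma 3.2

*Proof.* On $(0,\pi/2]$ we have

$$
(\ln\psi_p)'(\theta)=\frac1\theta\Big(1-\frac2p\,\theta\cot\theta\Big).
$$

The function $\theta\cot\theta$ decreases strictly from $1$ to $0$, and equals $\pi/4$ at $\theta=\pi/4$. If $p\ge\pi/2$, then $\psi_p$ increases on $[\pi/4,\pi/2]$, so $\alpha_p=\psi_p(\pi/4)=2^{1/p-1}$. If $p<\pi/2$, then $\psi_p'(\pi/4)<0$, so $\alpha_p<2^{1/p-1}$.

For $p\le\pi/2$, the function $\psi_p$ decreases on $(0,\pi/4]$. Thus $\alpha_p$ is its minimum on all of $(0,\pi/2]$, which proves (2). For $p>\pi/2$, apply the weighted arithmetic–geometric mean inequality and then the case $p=\pi/2$:

$$
\lambda_p\frac{2\theta}\pi+\frac{1-\lambda_p}2
\ge2^{\lambda_p-1}\Big(\frac{2\theta}\pi\Big)^{\lambda_p}
\ge2^{\lambda_p-1}\Big(2^{2/\pi-1}(\sin\theta)^{4/\pi}\Big)^{\lambda_p}
=2^{1/p-1}(\sin\theta)^{2/p}.\qquad\square
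$$

### A.2 Proofs of Proposition 3.3 and Theorem 3.1

*Proof of Proposition 3.3.* Let $\Phi(\boldsymbol X)=F(\boldsymbol q(\boldsymbol X)^{1/p})^p$ on the feasible set of Problem $(R_p)$. This function is concave. Taking $\boldsymbol X=\boldsymbol x\boldsymbol x^{\mathrm T}$ shows that $\max\Phi\ge v_{\max}^p$.

We first check that $\Phi$ can be maximized efficiently. Since $F$ is subadditive, monotone and normalized, $|F(\boldsymbol d)-F(\boldsymbol d')|\le\|\boldsymbol d-\boldsymbol d'\|_\infty$. Hence

$$
0\le\Phi\le1,\qquad\Phi(\boldsymbol I)=\tfrac12,\qquad
|\Phi(\boldsymbol X)-\Phi(\boldsymbol X')|\le p\max_{i,j}|X_{ij}-X'_{ij}|^{1/p}.
$$

In the coordinates $(X_{ij})_{i<j}$, the feasible set lies between the balls of radii $1/n$ and $n$ about the origin. So $\{(\boldsymbol X,s):-1\le s\le\Phi(\boldsymbol X)\}$ is a convex body with known inner and outer balls and a polynomial-time weak membership test. The ellipsoid method solves the weak optimization problem over such a body [10, Section 4.3]. Moving its output slightly towards $\boldsymbol I$ gives a feasible $\boldsymbol X$ with $\Phi(\boldsymbol X)\ge(1-\epsilon)\max\Phi$.

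Round $\boldsymbol X$ as in Section 3.1, and let $\boldsymbol d$ be the incidence vector of the resulting cut. If $e=\{i,j\}$ and $q_e=\sin^2\theta$ with $\theta\in[0,\pi/2]$, then $X_{ij}=\cos2\theta$. Hyperplane rounding therefore cuts $e$ with probability $2\theta/\pi$ [9], and Lemma 3.2 gives $\mathsf E[d_e]\ge\alpha_pq_e^{1/p}$. By convexity, monotonicity and homogeneity,

$$
\mathsf E[F(\boldsymbol d)]\ge F(\mathsf E[\boldsymbol d])\ge\alpha_p\Phi(\boldsymbol X)^{1/p}\ge(\alpha_p-\epsilon)v_{\max}.\qquad\square
$$

**Lemma A.1** (Epstein [8]; see [6, Theorem 1.1]) *For $p\ge1$ and a fixed square matrix $\boldsymbol B$, the function $\boldsymbol A\mapsto\operatorname{tr}(\boldsymbol B^{\mathrm T}\boldsymbol A^{1/p}\boldsymbol B)^p$ is concave on positive semidefinite matrices.*

*Proof of Theorem 3.1.* Put $F(\boldsymbol d)=\|\sum_ed_e\boldsymbol W_e\|_p/\|\sum_e\boldsymbol W_e\|_p$. This function is convex and homogeneous, and it is nondecreasing because all $\boldsymbol W_e\succeq0$. Let $\boldsymbol A=\bigoplus_eq_e\boldsymbol I_m$, and let $\boldsymbol B$ have first block column $(\boldsymbol W_e^{1/2})_{e\in E}$ and zeros elsewhere. Then

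$$
\operatorname{tr}(\boldsymbol B^{\mathrm T}\boldsymbol A^{1/p}\boldsymbol B)^p=\Big\|\sum_eq_e^{1/p}\boldsymbol W_e\Big\|_p^p .
$$

By Lemma A.1, $F$ is a $p$-concave objective, and Proposition 3.3 applies. $\square$

### A.3 Proof of Theorem 3.4

We begin with a construction that is also used in Appendix A.4. Functions on a cube are expanded as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(a)=\prod_{i\in S}a_i$. For $z\in\mathbb B^K$ and $\sigma:[L]\to[K]$, define $z\circ\sigma\in\mathbb B^L$ by $(z\circ\sigma)_l=z_{\sigma(l)}$.

Fix a rational $\eta\in(0,1/2)$ and put $\kappa=1-2\eta$. A *noise vector* $\mu$ has independent $\pm1$ entries, each equal to $-1$ with probability $\eta$. We shall use the elementary bounds

$$
j\kappa^j\le\frac1{2\eta}\quad(j\ge0),\qquad
c^p\le s^p+p\max\{c-s,0\}\quad(c,s\in[0,1]). \tag{3}
$$

Let $\Gamma$ be a projection game, and fix a rational $q\in(0,1)$ with denominator $D$. The coordinates of the weight vectors are the pairs consisting of an edge of $\Gamma$ and a string $\omega\in[D]^K$. A coordinate determines the endpoint $u\in U$ of its edge, and the vector $z\in\mathbb B^K$ with $z_k=-1$ exactly when $\omega_k\le qD$. For a uniform coordinate, $u$ is distributed as in Section 2.4. Independently of $u$, the $z_k$ are independent with $\operatorname{Prob}\{z_k=-1\}=q$.

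The graph has vertex set $V\times\mathbb B^L$. For each $(u,z)$ we shall specify a random pair of vertices. The weight of an edge in a coordinate is the probability that the corresponding random pair is that edge. Loops and edges of zero weight are omitted. For fixed parameters, the instance is rational and is constructed in polynomial time.

A cut $\boldsymbol x$ is a family of functions $f_v:\mathbb B^L\to\{1,-1\}$, $v\in V$. If $c(u,z)$ is the probability that the cut separates the random pair, then

$$
\|\boldsymbol w(\boldsymbol x)\|_p^p=m\,\mathsf E_{u,z}[c(u,z)^p]. \tag{4}
$$

*Proof of Theorem 3.4.* Take $\Gamma$ from the Label Cover Theorem, and let $q=1/2$. Given $(u,z)$, choose a random edge $uv$, a uniform $a\in\mathbb B^L$, and a noise vector $\mu\in\mathbb B^L$. The pair is

$$
(v,a)\quad\text{and}\quad\big(v,\ a\,(z\circ\sigma_{uv})\,\mu\big).
$$

Every connected component has at most $2^L$ vertices.

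Suppose that $\ell$ satisfies all edges of $\Gamma$, and put $f_v(a)=a_{\ell(v)}$. Then $c(u,z)=1-\eta$ whenever $z_{\ell(u)}=-1$. Hence $\mathsf E[c^p]\ge(1-\eta)^p/2$.

Now suppose that $\operatorname{val}(\Gamma)\le\delta$, and consider any cut. Let $\operatorname{odd}_{uv}(S)$ be the set of $k\in[K]$ that have an odd number of $\sigma_{uv}$-preimages in $S$. Fourier expansion gives

$$
c(u,z)=\frac12-\frac12\sum_{J\subseteq[K]}b_u(J)\chi_J(z),\qquad
b_u(J):=\mathsf E_v\sum_{S:\,\operatorname{odd}_{uv}(S)=J}\kappa^{|S|}\hat f_v(S)^2. \tag{5}
$$

The numbers $b_u(J)$ are nonnegative, and their sum over $J$ is at most $1$.

Label the vertices of $\Gamma$ independently as follows. A vertex $v$ chooses $S$ with probability $\hat f_v(S)^2$ and takes a uniform element of $S$. A vertex $u$ chooses $J$ with probability $b_u(J)$ and takes the least element of $J$. If the set is empty or no set is chosen, the label is arbitrary.

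When $J=\operatorname{odd}_{uv}(S)\ne\emptyset$, the label of $u$ has a preimage in $S$. The edge $uv$ is then satisfied with probability at least $1/|S|\ge2\eta\kappa^{|S|}$. Therefore

$$
2\eta\,\mathsf E_u\sum_{J\ne\emptyset}b_u(J)^2\le\delta .
$$

Since $b_u(\emptyset)\ge0$, (5) gives $c-\frac12\le\frac12|\sum_{J\ne\emptyset}b_u(J)\chi_J(z)|$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$
\mathsf E_{u,z}\max\Big\{c-\frac12,0\Big\}\le\frac12\sqrt{\frac\delta{2\eta}}. \tag{6}
$$

By (3), it follows that $\mathsf E[c^p]\le2^{-p}+\frac p2\sqrt{\delta/(2\eta)}$.

Choose $\eta$ small and then $\delta$ small. By (4), the ratio of the bounds on $v_{\max}$ in the two cases can be made arbitrarily close to $2^{-1}/2^{-1/p}=2^{1/p-1}$. $\square$

### A.4 Proof of Theorem 3.5

We use the Majority Is Stablest theorem [15] in the form derived in [14].

**Lemma A.2** *For $\rho\in(-1,0)$ and $\eta>0$ there are $\tau_0>0$ and $d$ such that the following holds for every $K$. If $g:\mathbb B^K\to[-1,1]$ satisfies $\sum_{S\ni k,\,|S|\le d}\hat g(S)^2\le\tau_0$ for all $k$, then*

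$$
\sum_S\rho^{|S|}\hat g(S)^2\ge1-\frac2\pi\arccos\rho-\eta .
$$

*Proof of Theorem 3.5.* Choose $\theta\in(\pi/4,\pi/2)$ such that $q=\sin^2\theta$ is rational and $\psi_p(\theta)<\alpha_p+\epsilon/2$. Let $\Gamma$ be a unique game, so that $K=L$, and use the construction of Appendix A.3 with this $q$. Given $(u,z)$, choose independent edges $uv,uv'$, a uniform $a\in\mathbb B^K$, and a noise vector $\mu\in\mathbb B^K$. The pair is

$$
(v,\ a\circ\sigma_{uv})\quad\text{and}\quad\big(v',\ (az\mu)\circ\sigma_{uv'}\big).
$$

Suppose that $\ell$ satisfies at least a $1-\delta$ fraction of the edges, and let $s_u$ be the fraction it satisfies at $u$. For $f_v(a)=a_{\ell(v)}$ we have $c(u,z)\ge(1-\eta)s_u^2$ whenever $z_{\ell(u)}=-1$. By Jensen's inequality,

$$
\mathsf E[c^p]\ge q(1-\eta)^p(1-\delta)^{2p}. \tag{7}
$$

Now suppose that $\operatorname{val}(\Gamma)\le\delta$, and consider any cut. With $g_u(a)=\mathsf E_vf_v(a\circ\sigma_{uv})$, we have

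$$
c(u,z)=\frac12-\frac12\sum_S\kappa^{|S|}\hat g_u(S)^2\chi_S(z). \tag{8}
$$

Put $I_k(g)=\sum_{S\ni k}\kappa^{|S|}\hat g(S)^2$. If $|g|\le1$, then $I_k(g)\le1$, and $\sum_kI_k(g)\le1/(2\eta)$ by (3). Take $\tau_0$ and $d$ from Lemma A.2 for $\rho=\kappa\cos2\theta$ and our $\eta$, and let $0<\tau\le\kappa^d\tau_0$. Call $u$ *good* if $I_k(g_u)\le\tau$ for all $k$. Let $\beta$ be the probability that $u$ is not good.

We first bound $\beta$. Give each $u$ that is not good a label $k$ with $I_k(g_u)>\tau$. Since $I_k$ is convex, $\mathsf E_vI_{\sigma_{uv}^{-1}(k)}(f_v)>\tau$. Hence, for at least a $\tau/2$ fraction of the edges at $u$, the label $\sigma_{uv}^{-1}(k)$ belongs to the list $\{l:I_l(f_v)\ge\tau/2\}$. Each list has at most $1/(\eta\tau)$ elements. Labeling each $v$ uniformly from its list, when the list is nonempty, shows that

$$
\beta\eta\tau^2/2\le\delta .
$$

Next let $u$ be good, so that $g_u$ satisfies the hypothesis of Lemma A.2. Since $\mathsf E[z_k]=\cos2\theta$ and $\arccos\rho\le2\theta$, that lemma and (8) give

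$$
\mathsf E_z[c(u,z)]\le\frac{2\theta}{\pi}+\frac\eta2 .
$$

Also by (8), changing $z_k$ changes $c(u,z)$ by at most $I_k(g_u)$. The Efron–Stein inequality yields

$$
\operatorname{Var}_z\,c(u,z)\le\sum_kI_k(g_u)^2\le\frac\tau{2\eta}.
$$

Apply (3) with $s=\mathsf E_z[c(u,z)]$ for good $u$, and use $c\le1$ for the other $u$. We obtain

$$
\mathsf E[c^p]\le\Big(\frac{2\theta}\pi+\frac\eta2\Big)^p+p\sqrt{\frac\tau{2\eta}}+\frac{2\delta}{\eta\tau^2}. \tag{9}
$$

Choose $\eta$, $\tau$ and $\delta$ sufficiently small, in this order. The $p$-th root of the ratio of the right sides of (9) and (7) is then less than $\psi_p(\theta)+\epsilon/2<\alpha_p+\epsilon$. By (4), the theorem follows. $\square$

### A.5 Proof of Theorem 3.7

For matrices indexed by $V\times[L]$, the sets $\{v\}\times[L]$ are called *blocks*. A *transversal* $T$ contains one index from each block, and $\boldsymbol N[T]$ is the corresponding principal submatrix of $\boldsymbol N$. The tensor power $\boldsymbol N^{\otimes t}$ is indexed by $V^t\times[L]^t$, with one block for each element of $V^t$.

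We call a symmetric matrix $\boldsymbol N$ *admissible* if $N_{ii}\ge\sum_{j\ne i}|N_{ij}|$ for all $i$, and $N_{ij}\ge0$ whenever $i$ and $j$ lie in different blocks. An admissible matrix is positive semidefinite.

**Lemma A.3** *From a biregular projection game $\Gamma$ one can compute in polynomial time a rational admissible matrix $\boldsymbol N\preceq\boldsymbol I$, indexed by $V\times[L]$, with the following properties.*

*(i) If $\operatorname{val}(\Gamma)=1$, then $\boldsymbol N\boldsymbol h=\boldsymbol h$ for the indicator vector $\boldsymbol h$ of some transversal.*

*(ii) If $\operatorname{val}(\Gamma)\le1/2$, then $\lambda_{\max}(\boldsymbol N[T])\le1-1/(20L)$ for every transversal $T$.*

*Proof.* For $\boldsymbol h\in\Re^{V\times[L]}$, let $s_v=\sum_lh(v,l)$, and let $\bar s$ be the average of the $s_v$. Define $\boldsymbol y_{uv}\in\Re^K$ by $y_{uv}(k)=\sum_{l:\sigma_{uv}(l)=k}h(v,l)$. Let $\boldsymbol Q\succeq0$ be the symmetric matrix with

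$$
\boldsymbol h^{\mathrm T}\boldsymbol Q\boldsymbol h=\frac{|V|}2\,\mathsf E\|\boldsymbol y_{uv}-\boldsymbol y_{uv'}\|^2+\sum_v(s_v-\bar s)^2, \tag{10}
$$

and put $\boldsymbol N=\boldsymbol I-\boldsymbol Q/(4L)$. Expanding the squares gives $\boldsymbol Q=\boldsymbol Q_1-\boldsymbol Q_2$, where

$$
\boldsymbol h^{\mathrm T}\boldsymbol Q_1\boldsymbol h=|V|\,\mathsf E\|\boldsymbol y_{uv}\|^2+\sum_vs_v^2,\qquad
\boldsymbol h^{\mathrm T}\boldsymbol Q_2\boldsymbol h=|V|\,\mathsf E[\boldsymbol y_{uv}^{\mathrm T}\boldsymbol y_{uv'}]+|V|\bar s^2 .
$$

Both matrices are entrywise nonnegative, and $\boldsymbol Q_1$ is block diagonal. Since $v$ is uniform in $V$, each of the four terms contributes at most $L$ to any row sum. The absolute row sums of $\boldsymbol Q$ are thus at most $4L$, and $\boldsymbol N$ is admissible.

(i) If $\boldsymbol h$ is the indicator vector of a satisfying labeling on $V$, then both terms of (10) vanish. Hence $\boldsymbol Q\boldsymbol h=\boldsymbol 0$.

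(ii) Let $\boldsymbol h$ be supported on the transversal $\{(v,\ell(v))\}$. Let $d_v$ be the conditional probability, given $v$, that $\sigma_{uv}(\ell(v))\ne\sigma_{uv'}(\ell(v'))$. The average of the $d_v$ is at least $1/2$. Otherwise, labeling each $u$ by the projected label of a random neighbor would satisfy more than half of the edges in expectation.

When the two projected labels differ, $\|\boldsymbol y_{uv}-\boldsymbol y_{uv'}\|^2=s_v^2+s_{v'}^2$. Using $d_v\le1$ and $s_v^2+(s_v-\bar s)^2\ge\bar s^2/2$, we get

$$
\boldsymbol h^{\mathrm T}\boldsymbol Q\boldsymbol h\ge\sum_v\big(d_vs_v^2+(s_v-\bar s)^2\big)\ge\frac{\bar s^2}2\sum_vd_v\ge\frac{|V|\bar s^2}4 .
$$

Therefore $\|\boldsymbol h\|^2=|V|\bar s^2+\sum_v(s_v-\bar s)^2\le5\,\boldsymbol h^{\mathrm T}\boldsymbol Q\boldsymbol h$, which proves (ii). $\square$

The next lemma adapts the multiplicativity argument of [7].

**Lemma A.4** *Let $\boldsymbol N$ be admissible, with $\lambda_{\max}(\boldsymbol N[T])\le\gamma$ for all transversals $T$. Then $\lambda_{\max}(\boldsymbol N^{\otimes t}[T])\le\gamma^t$ for all transversals $T$ of $V^t\times[L]^t$.*

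*Proof.* Let $|\boldsymbol N|$ be the entrywise absolute value of $\boldsymbol N$. Then $|\boldsymbol N|=\boldsymbol B^{\mathrm T}\boldsymbol B$, where the nonnegative matrix $\boldsymbol B$ has the rows

$$
|N_{ij}|^{1/2}(\boldsymbol e_i+\boldsymbol e_j)^{\mathrm T}\quad(i<j)
\qquad\text{and}\qquad
\Big(N_{ii}-\sum_{j\ne i}|N_{ij}|\Big)^{1/2}\boldsymbol e_i^{\mathrm T}.
$$

Admissibility also gives $|\boldsymbol N|[T]=\boldsymbol N[T]$ for every transversal $T$.

For $\boldsymbol h\ge\boldsymbol 0$, let $\|\boldsymbol h\|_*$ be the Euclidean norm of its vector of block sums. We claim that

$$
\|\boldsymbol B^{\otimes t}\boldsymbol h\|^2\le\gamma^t\|\boldsymbol h\|_*^2\qquad\text{for all }\boldsymbol h\ge\boldsymbol 0. \tag{11}
$$

A nonnegative vector is a convex combination of nonnegative vectors that are supported on transversals and have the same block sums. So the case $t=1$ follows by convexity.

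For $t>1$, let $\boldsymbol B'=\boldsymbol B^{\otimes(t-1)}$, and let $\boldsymbol h_{v,l}$ be the slice of $\boldsymbol h$ whose index in the first factor is $(v,l)$. For each row $j$ of $\boldsymbol B'$, put $g_j(v,l)=(\boldsymbol B'\boldsymbol h_{v,l})_j\ge0$. By the case $t=1$ and induction,

$$
\|\boldsymbol B^{\otimes t}\boldsymbol h\|^2=\sum_j\|\boldsymbol B\boldsymbol g_j\|^2
\le\gamma\sum_j\|\boldsymbol g_j\|_*^2
=\gamma\sum_v\Big\|\boldsymbol B'\sum_l\boldsymbol h_{v,l}\Big\|^2
\le\gamma^t\sum_v\Big\|\sum_l\boldsymbol h_{v,l}\Big\|_*^2
=\gamma^t\|\boldsymbol h\|_*^2 .
$$

This proves (11). Finally, if $\boldsymbol h$ is supported on a transversal, then

$$
\boldsymbol h^{\mathrm T}\boldsymbol N^{\otimes t}\boldsymbol h\le|\boldsymbol h|^{\mathrm T}|\boldsymbol N|^{\otimes t}|\boldsymbol h|=\big\|\boldsymbol B^{\otimes t}|\boldsymbol h|\big\|^2\le\gamma^t\|\boldsymbol h\|^2 .\qquad\square
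$$

*Proof of Theorem 3.7.* Take $\Gamma$ from the Label Cover Theorem with $\delta=1/2$. Then $L$ and $\gamma=1-1/(20L)$ are absolute constants. Let $\boldsymbol N$ be given by Lemma A.3, and put $\boldsymbol R=\boldsymbol N^{\otimes t}$. From now on $v$ ranges over $V^t$ and $l$ over $[L]^t$.

Let $\boldsymbol\phi_{v,l}$ be the columns of $\boldsymbol R$, and let $\boldsymbol P_{v,l}=\boldsymbol\phi_{v,l}\boldsymbol\phi_{v,l}^{\mathrm T}$. Since $0\preceq\boldsymbol R\preceq\boldsymbol I$,

$$
\sum_{v,l}\boldsymbol P_{v,l}=\boldsymbol R^2\preceq\boldsymbol R\preceq\boldsymbol I .
$$

Let $r$ be the least integer with $2^r>L^t$, and assign distinct nonempty sets $S_l\subseteq[r]$ to the labels $l$. The graph consists of one clique $\{v\}\times\mathbb B^r$ for each $v$. The edge joining $(v,a)$ and $(v,b)$ has the rational positive semidefinite weight

$$
4^{1-r}\sum_{l:\ \chi_{S_l}(a)\ne\chi_{S_l}(b)}\boldsymbol P_{v,l}.
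$$

Thus $\boldsymbol P_{v,l}$ is spread evenly over the $4^{r-1}$ edges between the two halves $\{\chi_{S_l}=1\}$ and $\{\chi_{S_l}=-1\}$ of the clique. In particular, $\sum_e\boldsymbol W_e=\boldsymbol R^2\preceq\boldsymbol I$.

A cut $\boldsymbol x$ is a family of functions $f_v:\mathbb B^r\to\{1,-1\}$. The averages of $f_v$ on the two halves are $\hat f_v(\emptyset)\pm\hat f_v(S_l)$. The fraction of the edges between the halves that are cut is one half of one minus the product of these averages. Consequently,

$$
\boldsymbol W(\boldsymbol x)=\frac12\sum_{v,l}\Big(1-\hat f_v(\emptyset)^2+\hat f_v(S_l)^2\Big)\boldsymbol P_{v,l}. \tag{12}
$$

Suppose that $\operatorname{val}(\Gamma)=1$, and let $\boldsymbol h$ be the $t$-th tensor power of the vector in Lemma A.3(i). It is the indicator vector of a transversal $\{(v,\ell(v))\}$. Since $\boldsymbol R\boldsymbol h=\boldsymbol h$, we have $\boldsymbol\phi_{v,l}^{\mathrm T}\boldsymbol h=h(v,l)$. For the cut $f_v=\chi_{S_{\ell(v)}}$, (12) gives $\boldsymbol h^{\mathrm T}\boldsymbol W(\boldsymbol x)\boldsymbol h=\|\boldsymbol h\|^2$. Hence $v_{\max}=1$.

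Suppose that $\operatorname{val}(\Gamma)\le1/2$. For a transversal $T$, the matrix $\sum_{i\in T}\boldsymbol P_i$ has the same nonzero eigenvalues as the Gram matrix $(\boldsymbol R^2)[T]\preceq\boldsymbol R[T]$. By Lemmas A.3 and A.4,

$$
\sum_{i\in T}\boldsymbol P_i\preceq\gamma^t\boldsymbol I .
$$

Given any cut, Parseval's identity gives $\sum_l\hat f_v(S_l)^2\le1$ for each $v$. So there is a random transversal $T$ that contains each $(v,l)$ with probability at least $\hat f_v(S_l)^2$. By (12),

$$
\boldsymbol W(\boldsymbol x)\preceq\frac12\boldsymbol R^2+\frac12\,\mathsf E\sum_{i\in T}\boldsymbol P_i\preceq\frac{1+\gamma^t}2\,\boldsymbol I .
$$

The reduction takes time $|\Gamma|^{O(t)}$, and each clique has at most $2L^t$ vertices. A constant $t$ with $\gamma^t\le2\epsilon$ proves the NP-hardness. Since a random cut has ratio $1/2$, the threshold is $1/2$.

For the last assertion, take $t=\lceil(\log|\Gamma|)^c\rceil$, where $c$ is a constant with $c/(c+1)>1-\epsilon$. The reduction then takes quasi-polynomial time, and $\log(mn)=O(t^{1+1/c})$. Hence $(\log mn)^{1-\epsilon}=o(t)$, and $\gamma^t<2^{-(\log mn)^{1-\epsilon}}$ for all large games. An algorithm with the stated ratio, repeated quasi-polynomially many times, would therefore distinguish the two cases. $\square$
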